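\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Pin}{\mathrm{Pin}}
\newcommand{\cone}{\overline{\Gamma}^*}
\newcommand{\evict}{\mathit{evict}}
\newcommand{\tr}{\mathit{tr}}

\begin{document}

\title[Dominance between Cache Algorithms]{On Dominance between Cache Algorithms in Terms of Access-Based Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shared cache lets an adversary learn about a victim's memory accesses by probing the cache afterwards. Ca\~nones, K\"opf, and Reineke showed that no deterministic cache algorithm strictly dominates another when only total execution time is visible. They left open how algorithms compare in general against probing adversaries.

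We answer this question for deterministic demand-paging algorithms with finite control. The adversary is adaptive, shares memory with the victim, and has an unbounded supply of conflicting addresses. We prove two main results.

First, an algorithm leaks at most a constant number of bits more than another, on all programs, if and only if every block that it can keep untouched through arbitrarily many conflicting misses can be kept in this way by the other. This condition is decidable. When it fails, the leak ratio is at least linear in the number $N$ of blocks used by the victim.

Second, the leak ratio is always $N^{d+o(1)}$, where $d$ is the value of an optimization problem over the almost entropic cone. No exponent lies strictly between $0$ and $1$, and every rational $d\ge 1$ occurs. Using a theorem of Yashfe, we show that it is undecidable whether $d=2$. For $n$-way PLRU relative to LRU or FIFO, the exponent is $n-\log_2 n-1$.
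\end{abstract}

\maketitle

\section{Introduction}

Processors share their caches between programs that do not trust each other. After a victim has run, an adversary can access memory blocks of its choice and tell from each latency whether the block was cached. Such \emph{access-based} attacks are among the most effective ways of exploiting a cache~\cite{GBK11,OST06,YF14}. How much they reveal depends on the cache algorithm, because every probe changes the state that the adversary is trying to read. A designer would like to know whether one algorithm is safer than another, whichever program runs on it.

Ca\~nones, K\"opf, and Reineke~\cite{CKR19} made this question precise. Their \emph{leak ratio} is the largest factor, over all programs, by which the number of possible observations under one algorithm exceeds that under another. For an adversary who sees only total execution time, they proved that the ratio is symmetric up to a factor of two, and that it is constant or linear in the trace length for algorithms with finite control. For access-based adversaries they noted, using bounds for three policies from~\cite{CKR17}, that LRU and FIFO do strictly dominate PLRU. They left the general case to future work.

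The access-based case needs different methods. The adversary is adaptive and can probe for as long as it likes, and its best strategy depends on both the program and the algorithm. The leak ratio is therefore a quotient of two separate optima.

In this paper we characterize the access-based leak ratio for deterministic demand-paging algorithms with finite control, including set-associative ones. We assume that the adversary shares memory with the victim and never runs out of conflicting addresses. As proposed in~\cite{CKR19}, we measure the ratio as a function of the victim's footprint $N$.
\begin{itemize}
\item We determine exactly when one algorithm dominates another. Call a cached block \emph{pinnable} if it can be made to survive arbitrarily many conflicting misses without being accessed. The leak ratio of $P$ relative to $Q$ is bounded if and only if, after every trace, each block pinnable in $P$ is pinnable in $Q$. Otherwise it is $\Omega(N)$. The criterion is decidable. When it holds, $P$ also leaks at most $O(1)$ more bits per round than $Q$ to an adversary that interleaves with the victim.
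\item We determine the growth of the leak ratio. It is $N^{d+o(1)}$, where $d$ is given by a formula in terms of entropy. The exponent is $0$ or at least $1$, and every rational value $d\ge1$ occurs. Although $d=0$ is decidable, $d=2$ is not.
\end{itemize}
We also obtain the exact exponent of PLRU, for which a linear lower bound was known. Finally, LRU is the only algorithm with the least worst-case leakage among fully associative algorithms of its capacity that fill invalid lines first.

The proofs have four steps.
\begin{enumerate}
\item Up to a constant factor, all adaptive attacks reduce to finitely many \emph{schemes}. This gives a formula for the leakage of every program.
\item Under the pinning criterion, the answers of $P$ can be computed from those of $Q$ and constantly many bits of advice.
\item The value of a scheme is a maximum of a sum of conditional entropies. This gives the exponent.
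\item Conversely, a pair of cache algorithms can encode a system of entropy constraints, and in particular any matroid.
\end{enumerate}

\subsection*{Organization of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:ratio} define the model and the leak ratio. Section~\ref{sec:main} states the results, and Sections~\ref{sec:schemes}--\ref{sec:gadget} carry out the four steps. Section~\ref{sec:standard} treats standard algorithms. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CKR19}. Let $B$ be the set of memory blocks. A \emph{trace} is a finite sequence of blocks. Logarithms are binary.

\begin{defi}
A \emph{cache algorithm} $P$ has a set $S_P$ of control states with an initial state, a capacity $n_P\ge1$, and two functions
\[
\tr_P\colon S_P\times\{0,\dots,n_P-1\}\to S_P,\qquad
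\evict_P\colon S_P\times B\to S_P\times\{0,\dots,n_P-1\}.
\]
\end{defi}

A \emph{configuration} consists of a control state $s$ and the contents of the $n_P$ lines. Initially all lines are invalid. An access to a block held in line $j$ is a \emph{hit} and changes the control state to $\tr_P(s,j)$. An access to an uncached block $b$ is a \emph{miss}. If $\evict_P(s,b)=(s',j)$, it writes $b$ to line $j$ and changes the control state to $s'$. No block is ever held in two lines.

The following assumptions are in force throughout the paper.
\begin{enumerate}
\item Each algorithm has finitely many control states. Then $\evict_P(\cdot,b)$ is one of finitely many functions. We can thus fix a finite partition of $B$ into \emph{classes} such that the evict functions of the algorithms being compared depend on a block only through its class.
\item Every class is infinite.
\end{enumerate}
For a set-associative cache, a class consists of the addresses mapped to one cache set. We call an algorithm \emph{fully associative} if its evict function ignores the block, so that one class suffices. In decision problems, algorithms are given by their finite tables.

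A \emph{renaming} is a class-preserving permutation of $B$. Renaming a trace renames the cached blocks and preserves control states, hits, and misses.

We use five fully associative algorithms as examples. LRU replaces the least recently used line, and FIFO replaces its lines cyclically. NMRU sets a status bit whenever a line is accessed and replaces the first line whose bit is clear. When the last clear bit is set, it clears all others. PLRU arranges $n=2^k$ lines as the leaves of a complete binary tree with a pointer at each inner node. A miss follows the pointers from the root, and every access turns the pointers above the accessed line away from it. LIP~\cite{QJP07} fills invalid lines first and then acts like LRU, except that a newly loaded block stays in the least recently used position until it is hit.

\section{Leak Ratio}\label{sec:ratio}

\subsection{Quantifying Leaks}
A \emph{program} is a finite nonempty set $T$ of traces, one for each value of its secret. Its \emph{footprint} is the number of distinct blocks that occur in $T$.

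An \emph{attack} is a finite binary decision tree. Each inner node names a block, and its two children correspond to the answers hit and miss. The victim runs some $t\in T$ from the initial configuration. The adversary then walks down the tree, accessing the named blocks, and observes the leaf that it reaches.

\begin{defi}
The \emph{leakage} $L_P(T)$ is the maximum, over all attacks, of the number of leaves reached under $P$ as $t$ ranges over $T$.
\end{defi}

This is the information extraction of~\cite{CKR17} for a shared-memory adversary. Its logarithm is the largest possible min-entropy leakage in bits~\cite{Smi09}.

We also consider adversaries that interleave with the victim. An \emph{$m$-round program} is a finite nonempty set of $m$-tuples of traces. An \emph{$m$-round attack} has $m$ additional unary nodes on each branch, at which the victim runs its next trace. The adversary can thus prime the cache before the first round and probe it after each round. We write $L^m_P(T)$ for the maximum number of leaves reached.

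\subsection{Comparing Leaks}

\begin{defi}
The \emph{access-based leak ratio} of $P$ relative to $Q$ is
\[
r_{P,Q}(N)=\sup\bigl\{L_P(T)/L_Q(T)\;\bigm|\; T\text{ is a program of footprint at most }N\bigr\}.
\]
We say that $P$ \emph{dominates} $Q$ if $r_{P,Q}(N)\in O(1)$.
\end{defi}

Programs with one trace show that $r_{P,Q}(N)\ge1$. Dominance means that $P$ leaks at most a constant number of bits more than $Q$ on every program. All constants below may depend on $P$ and $Q$, but not on the program or on $N$.

\section{Characterizing the Leak Ratio}\label{sec:main}

We now state the results, under the assumptions of Section~\ref{sec:prelim}. The proofs are in Sections~\ref{sec:schemes}--\ref{sec:standard}.

\subsection{Dominance}

\begin{defi}
A block $b$ is \emph{pinnable} in $P$ after a trace $t$ if, for every $m$, there is a continuation of $t$ that does not access $b$, causes at least $m$ misses on blocks of the class of $b$, and ends with $b$ cached. We write $\Pin_P(t)$ for the set of these blocks.
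\end{defi}

\begin{thm}\label{thm:dominance}
For finite-control algorithms $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $P$ dominates $Q$;
\item $r_{P,Q}(N)\notin\Omega(N)$;
\item for every trace $t$, each block of $\Pin_P(t)$ is cached by $Q$ after $t$;
\item $\Pin_P(t)\subseteq\Pin_Q(t)$ for every trace $t$.
\end{enumerate}
These conditions are decidable. If they hold, there is a constant $C$ such that $L^m_P(T)\le C^mL^m_Q(T)$ for all $m$ and all $m$-round programs $T$.
\end{thm}

Dominance quantifies over all programs and all adaptive attacks on both algorithms. The theorem reduces it to a condition on single traces and single blocks.

\begin{exa}\label{ex:bottom}
In LRU and FIFO of capacity $n$, an untouched block is evicted within $n$ misses. In NMRU, its bit is clear within $n$ misses, and it is evicted within $n$ more. These algorithms have no pinnable blocks, so they dominate every algorithm.
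\end{exa}

\begin{exa}
For a proper subset $A$ of $n$ lines, let $P_A$ fill its lines in order and then replace the lines outside $A$ cyclically. Its pinnable blocks are those in the lines of $A$. Hence $P_A$ dominates $P_{A'}$ exactly when $A\subseteq A'$. Every finite partial order therefore occurs as the dominance order of some algorithms of equal capacity.
\end{exa}

\subsection{Shapes of $r_{P,Q}$}

\begin{thm}\label{thm:shape}
For all finite-control algorithms $P$ and $Q$ there are a number $d=d_{P,Q}\ge0$ and a constant $C$ such that
\[
N^{d-o(1)}\le r_{P,Q}(N)\le C N^{d}\qquad(N\to\infty).
\]
\end{thm}

We call $d_{P,Q}$ the \emph{leak exponent}. Equation~\eqref{eq:exponent} gives it as the maximum of an explicit piecewise linear function of an entropy vector. The next theorem shows that the dichotomy for timing leakage has no access-based counterpart beyond the gap between $0$ and~$1$.

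\begin{thm}\label{thm:spectrum}
The leak exponents of finite-control algorithms have the following properties.
\begin{enumerate}
\item Either $d_{P,Q}=0$ and $P$ dominates $Q$, or $d_{P,Q}\ge1$.
\item Every rational number $d\ge1$ is the leak exponent of a pair of fully associative algorithms of equal capacity.
\item From any matroid one can construct such a pair with $d_{P,Q}\le2$, where equality holds if and only if the matroid is almost entropic. Consequently, it is undecidable whether $d_{P,Q}=2$.
\end{enumerate}
\end{thm}

The last assertion uses Yashfe's theorem that almost entropic matroids cannot be recognized algorithmically~\cite{Yas25}; see Section~\ref{sec:gadget}.

\subsection{Standard Algorithms}

\begin{prop}\label{prop:plru}
Let $Q$ be LRU, FIFO, or NMRU, of any capacity. For PLRU and LIP of capacity $n\ge2$,
\[
r_{\mathrm{PLRU},Q}(N)\in\Theta\bigl(N^{\,n-\log n-1}\bigr),\qquad
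r_{\mathrm{LIP},Q}(N)\in\Theta\bigl(N^{\,n-1}\bigr).
\]
\end{prop}

For PLRU with $4$, $8$, and $16$ ways, the exponents are $1$, $4$, and $11$. Algorithms without pinnable blocks all dominate each other, but the constants single out LRU.

\begin{prop}\label{prop:lru}
Let $P$ be fully associative with capacity $n$, and suppose that $P$ evicts a block only when no line is invalid. Then $\sup_TL_P(T)\ge2^n$. Equality holds if and only if $P$ caches the same blocks as LRU of capacity $n$ after every trace.
\end{prop}

\subsection{Discussion}
\begin{enumerate}
\item Scan-resistant algorithms such as LIP are designed to keep blocks through long runs of misses. By Theorem~\ref{thm:dominance} with $Q=\mathrm{LRU}$, any algorithm in our model that can do so indefinitely leaks $\log N-O(1)$ bits or more on some program of footprint at most $N$. All other algorithms have bounded leakage.
\item Apart from Proposition~\ref{prop:lru}, the results hold up to constants that can be very large. They do not rank algorithms on small footprints.
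\item The algorithms that we construct for fractional exponents and for undecidability are artificial. Their purpose is to show that the entropy formula is needed in general.
\item Randomization, prefetching, flush instructions, and noise are outside the model. Our lower bounds on the ratio concern adversaries that start after the victim. For adversaries that also prime or interleave, we prove only that the pinning criterion is sufficient.
\end{enumerate}

\section{Leakage from Finitely Many Schemes}\label{sec:schemes}

In this section we determine $L_P(T)$ up to a constant factor for every program. Fix two algorithms $P$ and $Q$. Everything said about $P$ applies equally to $Q$.

\subsection{Types and Attack Graphs}
Take the configurations of $P$ and $Q$ after a trace $t$. Replace the cached blocks by variables, numbered in order of first occurrence, and record the class of each variable. A block cached by both algorithms gets a single variable. The result is the \emph{type} $\theta$ of $t$, a version of the congruence class of~\cite[Section~7]{CKR19}. We write $V_\theta$ for its variables and $\alpha_t\colon V_\theta\to B$ for the injective assignment that recovers the blocks. For a program $T$, let
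\[
R_\theta(T)=\{\alpha_t\mid t\in T\text{ has type }\theta\}.
\]
There are finitely many types. They can be enumerated by a graph search: an access is either to the block of a variable or to an uncached block of some class, and this choice determines the next type.

Conversely, let $t$ have type $\theta$, and let $R$ be a finite nonempty set of injective class-preserving assignments. Suppose that each of them maps every variable $x$ either to $\alpha_t(x)$ or to a block outside $t$. Substituting these assignments into $t$ gives a program $T$ whose traces all have type $\theta$ and for which $R_\theta(T)=R$. Its footprint is at most $|t|$ plus the number of blocks used by $R$. We say that $T$ \emph{realizes} $R$.

\begin{defi}
A node of the \emph{attack graph} of $P$ and $\theta$ consists of a control state and a labeling of each line as invalid, by $*$, or by a variable. The start node is the part of $\theta$ that describes $P$. A node with control state $s$ has the following outgoing edges:
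\begin{itemize}
\item for each line $j$ labeled $*$, a \emph{hit edge}, which changes $s$ to $\tr_P(s,j)$;
\item for each line $j$ labeled by a variable $x$, a \emph{reveal edge} for $x$, which changes $s$ to $\tr_P(s,j)$ and relabels $j$ by $*$;
\item for each class, a \emph{miss edge}, which applies $\evict_P$ and labels the replaced line by $*$.
\end{itemize}
A reveal edge for $x$ that leaves a node $u$ is a \emph{scan} if the miss edge that leaves $u$ for the class of $x$ lies on a directed cycle. Otherwise it is a \emph{guess}.
\end{defi}

The graph is finite, and parallel edges are kept distinct. Lines labeled $*$ hold blocks that the adversary has accessed, and variables stand for cached blocks that it has not. Every sequence of accesses after a trace of type $\theta$ follows a path from the start node. Every such path is followed by some sequence, which uses a fresh block for each miss edge. Variables never reappear, so a cycle neither reveals nor evicts one.

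At a scan, the adversary can try a candidate for $x$ and return to the same node if the candidate is wrong. At a guess, it has one attempt.

\begin{defi}
A \emph{scheme} is the sequence of variables revealed along a path from the start node, each marked as a scan or a guess. We write $x$ for a scan and $[x]$ for a guess. The finite set of schemes is denoted by $\Sigma_P(\theta)$.
\end{defi}

\begin{exa}
Let the lines of a $4$-way PLRU cache hold $x_1,\dots,x_4$. Let the pointers lead to $x_1$ and, within the right pair, to $x_3$. Three misses replace $x_1,x_3,x_2$. From then on, alternating hits on the third line with misses preserves $x_4$ forever. So $x_4$ is a scheme. Alternatively, the adversary can guess $x_2$ at once and then alternate misses with hits on the second line, which preserves $x_1$. So $[x_2]\,x_1$ is a scheme.
\end{exa}

\subsection{The Width of a Scheme}

\begin{defi}
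Let $\sigma$ be a sequence of marked variables. A set $D$ of assignments is a \emph{$\sigma$-code} if any two distinct members differ on some variable of $\sigma$, and the first such variable is a scan. The \emph{width} $F_\sigma(R)$ is the largest size of a $\sigma$-code contained in $R$.
\end{defi}

Subsets of codes are codes. Write $R_{x=b}$ for the members of $R$ that map $x$ to $b$. The empty sequence has width $1$ on every nonempty set, and
\begin{equation}\label{eq:recursion}
F_{x\sigma}(R)=\sum_bF_\sigma(R_{x=b}),\qquad
F_{[x]\sigma}(R)=\max_bF_\sigma(R_{x=b}).
\end{equation}

\begin{thm}\label{thm:formula}
There are constants $c,C>0$ such that every program $T$ satisfies
\[
c\,\Lambda_P(T)\le L_P(T)\le C\,\Lambda_P(T),
\qquad\text{where}\quad
\Lambda_P(T)=\max_\theta\max_{\sigma\in\Sigma_P(\theta)}F_\sigma(R_\theta(T)).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Fix an attack and choose one trace of $T$ for each leaf reached. Group these traces by their type and by the sequence $e_1,\dots,e_m$ of reveal edges that the attack takes after them. Since $m\le n_P$, the number of groups is bounded by a constant. Consider one group, and let $\sigma$ be its scheme, with variables $x_1,\dots,x_m$. It suffices to show that, for distinct $t,t'$ in the group, $\alpha_t$ and $\alpha_{t'}$ first differ at a scan of $\sigma$.

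As long as the two runs take the same edges, they receive the same answers, make the same accesses, and hold the same blocks in lines labeled $*$. They reach different leaves, so there is a first access, to a block $b$ at a node $u$, on which their edges differ. The block $b$ is not in a line labeled $*$, and the runs do not both miss. Nor do both take a reveal edge, because both have the same next reveal edge $e_i$.

So one run, say that after $t$, takes $e_i$, and the other takes the miss edge for the class of $x_i$. Then $\alpha_t(x_i)=b\ne\alpha_{t'}(x_i)$, while the assignments agree on $x_1,\dots,x_{i-1}$. The run after $t'$ takes $e_i$ later, and must return to $u$ to do so. The miss edge therefore lies on a cycle, and $x_i$ is a scan.

\emph{Lower bound.} Let $D\subseteq R_\theta(T)$ be a $\sigma$-code with $\sigma\in\Sigma_P(\theta)$, and put $\ell=|V_\theta|$. We may assume $\ell\ge1$. We use color coding~\cite{AYZ95}. Color each block of $T$ independently and uniformly with an element of $V_\theta$. An injective assignment maps every variable $x$ to a block of color $x$ with probability $\ell^{-\ell}$. Fix a coloring for which the set $D'$ of such members of $D$ has size at least $\ell^{-\ell}|D|$.

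The attack follows a path that defines $\sigma$. We describe it for victims with $\alpha_t\in D'$; it stops on any unexpected answer. For a hit edge, it accesses the block in that line, which it knows. For a miss edge, it accesses a block of the right class that occurs neither in $T$ nor earlier in the attack. For a guess of $x$, it accesses the value of $x$ shared by all members of $D'$ that agree with the values found so far. This value is unique because $D'$ is a code.

For a scan of $x$ at a node $u$, the attack tries in turn the blocks of $T$ that have color $x$ and the class of $x$. A wrong candidate is not the value of any variable, because of its color, and it has not been accessed earlier in the attack. It therefore misses. The attack then completes the cycle back to $u$ and tries the next candidate. The right candidate hits, and the attack continues along the path.

The attack thus learns the values of all variables of $\sigma$. These values distinguish the members of $D'$, so $L_P(T)\ge|D'|$.
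\end{proof}

The attack in this proof makes $O(N)$ accesses on a program of footprint $N$. Longer attacks gain at most a constant factor.

\section{Dominance from a Single Trace}\label{sec:dominance}

We first express pinning in terms of schemes. We then show that, under the criterion of Theorem~\ref{thm:dominance}, an adversary that faces $Q$ can reconstruct the answers of $P$.

\begin{lem}\label{lem:pin}
Let $t$ have type $\theta$ and let $x\in V_\theta$. Then $\alpha_t(x)\in\Pin_P(t)$ if and only if some scheme in $\Sigma_P(\theta)$ scans $x$.
\end{lem}

\begin{proof}
Suppose that a path leads to a scan of $x$ at a node $u$. Follow it to $u$, and then repeat the cycle through the miss edge for the class of $x$. This pins $\alpha_t(x)$.

Conversely, a continuation that preserves $\alpha_t(x)$ through sufficiently many misses of its class takes one miss edge of that class twice. That edge lies on a cycle, and $x$ is present at its source. The reveal edge for $x$ at this node is a scan.
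\end{proof}

A \emph{predictor} is a function that receives a sequence of accesses together with the answers of $Q$ to them, and outputs a proposed answer of $P$ to the last access.

\begin{lem}\label{lem:predict}
Suppose that condition~(3) of Theorem~\ref{thm:dominance} holds. Then there is a finite set $\Pi$ of predictors with the following property. For all traces $t$ and $t'$, where $t'$ is run after $t$, some predictor in $\Pi$ is correct on every nonempty prefix of $t'$. The predictor is not given $t$.
\end{lem}

\begin{proof}
Call an access of $t'$ a \emph{first hit} if it hits in $Q$ and its block has not occurred earlier in $t'$. Such a block was cached by $Q$ after $t$. Hence there are at most $n_Q$ first hits, and we number them in order.

Whenever $P$ takes a scan edge on $t'$, the access is a first hit. Indeed, its block has not occurred earlier in $t'$, since its line is labeled by a variable. Just before the access, the block is pinnable in $P$, by repeating the cycle. By~(3) it is cached by $Q$.

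The predictor has three parameters: the type of $t$, the sequence $e_1,\dots,e_m$ of reveal edges that $P$ takes on $t'$, and the set $J\subseteq\{1,\dots,n_Q\}$ of first hits at which $P$ takes a scan edge. There are finitely many choices.

The predictor tracks the current node $u$, the blocks in lines labeled $*$, and the next unused edge $e_i$, if there is one. On an access to $b$, it applies the first rule that fits and outputs the answer belonging to the chosen edge.
\begin{enumerate}
\item[(a)] If $b$ is in a line labeled $*$, take its hit edge.
\item[(b)] If the access is a first hit whose number is in $J$, take $e_i$.
\item[(c)] If $e_i$ is a guess that leaves $u$, and its variable has the class of $b$, take $e_i$.
\item[(d)] Otherwise, take the miss edge for the class of $b$.
\end{enumerate}
If its parameters turn out to be inconsistent, it answers arbitrarily.

With the true parameters, rules~(a) and~(b) are correct by definition. In case~(c), $P$ cannot miss, because it could then never return to $u$ to take $e_i$. So it takes a reveal edge, which must be $e_i$. Finally, every hit of $P$ falls under one of~(a)--(c), so rule~(d) is correct.
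\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dominance}]
The implications $(1)\Rightarrow(2)$ and $(4)\Rightarrow(3)$ are immediate.

$(2)\Rightarrow(3)$. Suppose that $b=\alpha_t(x)$ is pinnable in $P$ but not cached by $Q$ after $t$. Form $T$ by replacing $b$ in $t$ with each of $N-|t|$ new blocks of its class. The footprint of $T$ is at most $N$. All its traces lead to the same configuration of $Q$, so $L_Q(T)=1$. Their assignments differ only on $x$. By Lemma~\ref{lem:pin} they form a code for a scheme of $P$. Theorem~\ref{thm:formula} gives $r_{P,Q}(N)\ge c\,(N-|t|)$.

$(3)\Rightarrow(4)$. Pin $b\in\Pin_P(t)$ as in Lemma~\ref{lem:pin}, using a block never accessed before for every miss edge. After each repetition of the cycle, $b$ is still pinnable in $P$, and hence cached by $Q$. Each repetition accesses a new block of the class of $b$, which also misses in $Q$. So $b\in\Pin_Q(t)$.

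$(3)\Rightarrow(1)$. Fix an optimal attack $\mathcal A$ on $P$, and choose one trace of $T$ for each leaf reached. By Lemma~\ref{lem:predict}, a single predictor is correct on the accesses of $\mathcal A$ for at least a $1/|\Pi|$ fraction of these traces. Attack $Q$ by running $\mathcal A$ on the outputs of this predictor. By induction on the accesses, for each trace in that fraction the simulation makes the same accesses and reaches the same leaf as $\mathcal A$ does under $P$. The simulated leaf is a function of the answers of $Q$. Hence $L_Q(T)\ge L_P(T)/|\Pi|$.

For an $m$-round attack, use one predictor for the adversary's turn after each round. In Lemma~\ref{lem:predict}, $t$ is then the whole history before that turn. The priming turn needs no predictor, since it starts from the known initial configuration. The same argument gives $L^m_Q(T)\ge L^m_P(T)/|\Pi|^m$.

Finally, by Lemma~\ref{lem:pin}, condition~(3) says that in each type every variable scanned by a scheme of $P$ occurs in a line of $Q$. This is a finite check.
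\end{proof}

\section{Leak Ratio from Entropy}\label{sec:entropy}

The \emph{entropy vector} of finitely valued random variables $(\xi_v)_{v\in V}$ is the function $h(A)=H((\xi_v)_{v\in A})$ on subsets $A\subseteq V$. Let $\cone_V$ be the closure of the set of entropy vectors. Its elements are called \emph{almost entropic}. It is a convex cone~\cite[Chapter~15]{Yeu08}, and its subset defined by $h(v)\le1$ for all $v$ is compact. We write $h(A\mid A')=h(A\cup A')-h(A')$.

For a sequence $\sigma$ of marked variables $x_1,\dots,x_m$, define the \emph{gain}
\[
\gamma_\sigma(h)=\sum_{i\,:\,x_i\text{ is a scan}}h(x_i\mid x_1,\dots,x_{i-1}).
\]
We prove Theorem~\ref{thm:shape} with
\begin{equation}\label{eq:exponent}
d_{P,Q}=\max_\theta\;\max_{\substack{h\in\cone_{V_\theta}\\ h(v)\le1\text{ for all }v}}\Phi_\theta(h),
\qquad
\Phi_\theta(h)=\max_{\sigma\in\Sigma_P(\theta)}\gamma_\sigma(h)-\max_{\tau\in\Sigma_Q(\theta)}\gamma_\tau(h).
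\end{equation}
Taking $h=0$ shows that $d_{P,Q}\ge0$. The link between width and gain is exact.

\begin{lem}\label{lem:gain}
Let $R$ be a finite nonempty set of assignments. The entropy vector $h$ of any distribution on $R$ satisfies $\gamma_\sigma(h)\le\log F_\sigma(R)$. Equality holds for the uniform distribution on a largest $\sigma$-code in $R$.
\end{lem}

\begin{proof}
We use induction on $\sigma$; the empty case is trivial. Let $x$ be the first variable and $\sigma'$ the rest. For each value $b$ of $x$ with probability $p_b>0$, put $F_b=F_{\sigma'}(R_{x=b})$, and apply the induction hypothesis conditionally on $x=b$. If $x$ is a scan, concavity of the logarithm gives
\[
\gamma_\sigma(h)\le\sum_bp_b\log\frac{F_b}{p_b}\le\log\sum_bF_b.
\]
If $x$ is a guess, then $\gamma_\sigma(h)\le\sum_bp_b\log F_b\le\log\max_bF_b$. In both cases~\eqref{eq:recursion} gives the bound.

In a $\sigma$-code $D$, each guess is determined by the earlier variables, and the variables of $\sigma$ determine the assignment. For the uniform distribution on $D$, the chain rule therefore gives $\gamma_\sigma(h)=\log|D|$.
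\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $d$ be given by~\eqref{eq:exponent}.

\emph{Upper bound.} Let $T$ have footprint at most $N$, where $N\ge2$. Choose $\theta$, $\sigma$, and a $\sigma$-code that attain $\Lambda_P(T)$. Let $h$ be the entropy vector of the uniform distribution on this code. By Lemma~\ref{lem:gain}, $\gamma_\sigma(h)=\log\Lambda_P(T)$, and $\gamma_\tau(h)\le\log\Lambda_Q(T)$ for all $\tau\in\Sigma_Q(\theta)$. Each variable takes at most $N$ values, so $h/\log N$ is feasible in~\eqref{eq:exponent}. Hence
\[
\log\Lambda_P(T)-\log\Lambda_Q(T)\le\Phi_\theta(h)\le d\log N,
\]
and Theorem~\ref{thm:formula} gives $L_P(T)/L_Q(T)\in O(N^d)$.

\emph{Lower bound.} We use the construction of Chan and Yeung~\cite{CY02}. Fix $\varepsilon>0$. By continuity, there are a type $\theta$ and a distribution $\mu$ on finitely many $V_\theta$-tuples, with rational probabilities, whose entropy vector $h$ satisfies $\Phi_\theta(h)\ge d-\varepsilon$ and $h(v)\le1+\varepsilon$ for all $v$.

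Let $m$ be a multiple of the common denominator of the probabilities. Consider all sequences of $m$ tuples with empirical distribution exactly $\mu$. Each sequence assigns to a variable $v$ the sequence of its $v$-coordinates. Let $R$ be the set of these assignments, and let $R_A$ be its projection to $A\subseteq V_\theta$. Then $R_A$ consists of all sequences whose empirical distribution is the $A$-marginal of $\mu$. By~\cite[Theorem~11.1.3]{CT06},
\[
m\,h(A)-O(\log m)\le\log|R_A|\le m\,h(A).
\]
Permutations of the $m$ positions act transitively on $R$. So each element of $R_A$ has exactly $|R_{A\cup\{v\}}|/|R_A|$ extensions to a further variable $v$. For every scheme $\sigma$ of either algorithm, \eqref{eq:recursion} now gives
\[
\log F_\sigma(R)=\sum_{i\,:\,x_i\text{ is a scan}}\log\frac{|R_{\{x_1,\dots,x_i\}}|}{|R_{\{x_1,\dots,x_{i-1}\}}|}
=m\,\gamma_\sigma(h)+O(\log m).
\]

Fix a trace of type $\theta$. Encode the values of each variable by new blocks of its class, using disjoint sets of blocks for different variables, and realize $R$ by a program $T$. Its footprint is at most $|V_\theta|2^{(1+\varepsilon)m}+O(1)$. For all large $N$, this is at most $N$ for some admissible $m=(\log N)/(1+\varepsilon)-O(1)$. Theorem~\ref{thm:formula} yields
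\[
\log r_{P,Q}(N)\ge m\,\Phi_\theta(h)-O(\log m)\ge\frac{d-\varepsilon}{1+\varepsilon}\log N-O(\log\log N).
\]
The implied constants depend on $\mu$ but not on $N$. As $\varepsilon$ was arbitrary, the bound follows.
\end{proof}

\section{Algorithms with a Prescribed Leak Exponent}\label{sec:gadget}

We now encode entropy constraints into a pair of algorithms. A \emph{test system} consists of disjoint nonempty sets $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_m\}$, together with tests $(A_j,a_j)$ for $j=1,\dots,J$, where $J\ge1$, $A_j\subseteq Y$, and $a_j\in Y\setminus A_j$. Its \emph{value} is
\[
\rho=\max\Bigl\{\min_jh(a_j\mid A_j)\;\Bigm|\;h\in\cone_{X\cup Y},\ h(Y\mid X)=0,\ h(v)\le1\text{ for all }v\Bigr\}\in[0,1].
\]

\begin{prop}\label{prop:gadget}
From a test system of value $\rho$ and an integer $K\ge1$, one can construct fully associative finite-control algorithms $P$ and $Q$ of equal capacity with $d_{P,Q}=K+\rho$.
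\end{prop}

The idea is to give $Q$ one scheme per test, which loses $h(a_j\mid A_j)$ compared with $P$. One difficulty is that the victim can itself run part of a scheme, which leads to other types. We give $P$ another $K$ blocks that have to be scanned first, so that those types never yield a larger exponent.

\subsection{The Construction}
Put $M=k+m$. Both algorithms have a \emph{scratch line} and one line for each element of $X$, $Y$, $Z=\{z_1,\dots,z_K\}$, $\{w_1,\dots,w_M\}$, and $\{f_1,\dots,f_J\}$. We name each variable after the line of $P$ that holds it. Consider the following \emph{scripts}, in which $A_j$ stands for scans of its elements in a fixed order:
\begin{align*}
\pi&=z_1\cdots z_K\;x_1\cdots x_k\;[y_1]\cdots[y_m]\;w_1\cdots w_M,\\
\tau_0&=x_1\cdots x_k\;[y_1]\cdots[y_m]\;w_1\cdots w_{M-1},\\
\tau_j&=f_j\;A_j\;[a_j]\;x_1\cdots x_k\;w_1\cdots w_M\qquad(1\le j\le J).
\end{align*}

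An algorithm \emph{follows} a script by keeping a position in it as its control state. At a position that names $v$, a hit on line $v$ advances to the next position. At a scan position, a miss replaces the scratch line and keeps the position. After any other access, or at the end of the script, the algorithm \emph{gives up}. From then on it replaces all its lines cyclically and ignores hits. A miss that causes it to give up replaces the scratch line.

The algorithm $P$ starts by loading one block into each line: first $Z$, then the scratch line, then the rest in a fixed order. It gives up on a hit during loading. Afterwards it follows $\pi$.

The algorithm $Q$ loads in the same way, except that it puts the first $K$ blocks into the scratch line and leaves the lines of $Z$ invalid. It then enters the \emph{hub}, which serves as the first position of all of $\tau_0,\dots,\tau_J$. A hit on $x_1$ continues in $\tau_0$, and a hit on $f_j$ continues in $\tau_j$.

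As long as $P$ has not given up, one of the following holds:
\begin{enumerate}
\item[(i)] both algorithms are at the same step of loading;
\item[(ii)] $P$ is at one of $z_1,\dots,z_K,x_1$, and $Q$ is at the hub;
\item[(iii)] $P$ is at a later position of $\pi$, and either this position is $w_M$ or $Q$ is at the same position of $\tau_0$.
\end{enumerate}
Moreover, from the end of loading until $P$ reaches $w_M$, the two algorithms agree on all lines other than $Z$ and the scratch line. The scratch line of $Q$ then holds either the scratch block of $P$ or a block $z_i$ whose position has been passed. These claims follow by induction on the trace. A miss in $P$ is a miss in $Q$, an expected hit on $z_i$ is a miss in $Q$, and any other expected hit advances both algorithms.

Suppose that an algorithm is at a script position in a type $\theta$. Call a sequence \emph{normal} if it consists of the part of a script from that position up to, but excluding, some scan position, followed by a scan of any further variable that the algorithm holds outside its scratch line. We say that this last scan \emph{occurs at} the excluded position.

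\begin{lem}\label{lem:normal}
Every normal sequence and each of its prefixes is a scheme of the algorithm. Every scheme that contains a scan becomes normal after deleting its trailing guesses and turning some guesses into scans. No scan occurs after an algorithm has given up.
\end{lem}

\begin{proof}
After giving up, a cycle with a miss overwrites every line, so its nodes contain no variables. Before giving up, the miss edges on cycles are exactly the self-loops at scan positions with the scratch line labeled $*$. One miss at a scan position produces this label. Any remaining variable can then be scanned, and the algorithm gives up unless it is the expected one. Since no script names a line twice, the claims follow.
\end{proof}

The two operations in the lemma decrease neither width nor gain. When bounding either from above, we can therefore restrict attention to normal schemes and the empty scheme.

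\subsection{The Exponent of the Construction}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
\emph{Lower bound.} Let $\theta$ be the type reached at the end of loading. Take a vector on $X\cup Y$ that attains $\rho$. Extend it to $h\in\cone_{V_\theta}$ by making the $z_i$ and $w_i$ independent of everything else with entropy $1$, and making the $f_j$ and the scratch variable constant. Then $\gamma_\pi(h)=K+h(X)+M$. The variables outside $Z$ have joint entropy $h(X)+M$.

Consider a normal scheme of $Q$. There are three cases.
\begin{itemize}
\item If its last scan occurs before the guesses of its script, it has at most $\max(k,m)\le M-1$ scans. Its gain is at most $M-1$.
\item If its last scan occurs after the guesses of $\tau_0$, its gain is at most $h(X)+M-1$.
\item If its last scan occurs after the guess of $\tau_j$ with $j\ge1$, the chain rule bounds its gain by $h(X)+M-h(a_j\mid A_j)$.
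\end{itemize}
Each bound is at most $h(X)+M-\rho$. Thus $\Phi_\theta(h)\ge K+\rho$.

\emph{Upper bound.} By Theorems~\ref{thm:formula} and~\ref{thm:shape}, it suffices to prove the following. Let $T$ have footprint at most $N$, where $N\ge2$, and let all its traces have one type $\theta$. Let $D\subseteq R=R_\theta(T)$ be a $\sigma$-code with $\sigma\in\Sigma_P(\theta)$. Then
\begin{equation}\label{eq:goal}
|D|\le O(N^{K+\rho})\cdot L_Q(T).
\end{equation}
If $\sigma$ has no scan, then $|D|\le1$. So we may assume that $\theta$ falls under one of (i)--(iii), and in cases (ii) and (iii) that $\sigma$ is normal.

We will \emph{fix} a variable by restricting $D$ to its most frequent value. This loses a factor of at most $N$ and leaves a code for the sequence with that variable deleted.

In case (iii), fix the last variable of $\sigma$. What remains of $\sigma$ is empty or is a part of $\tau_0$ that starts at the position of $Q$. It is a scheme of $Q$, so $|D|\le N\Lambda_Q(T)$.

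In case (ii), fix all variables of $Z$. This leaves a $\sigma'$-code $D'$ with $|D'|\ge N^{-K}|D|$, where $\sigma'$ is $\sigma$ without the variables of $Z$. If the last scan of $\sigma$ reveals a variable of $Z$, then $\sigma'$ is a prefix of $\tau_0$. If it reveals another variable and occurs before position $w_M$, then $\sigma'$ is normal for $Q$. Either way $|D'|\le\Lambda_Q(T)$.

The remaining possibility is $\sigma'=\tau_0v$ with $v\in\{w_M,f_1,\dots,f_J\}$. Let $h$ be the entropy vector of the uniform distribution on $D'$, divided by $\log N$. The code property gives $h(Y\mid X)=0$. By the definition of $\rho$, some test $j$ has $h(a_j\mid A_j)\le\rho$. Obtain $\tau$ from $\tau_j$ by replacing $w_M$ with $v$, or by deleting $w_M$ if $v=f_j$. Then $\tau$ is a scheme of $Q$, and its only guess is $a_j$. Its variables include $X$, $w_1,\dots,w_{M-1}$, and $v$, which together determine a member of $D'$. By the chain rule,
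\[
\gamma_\tau(h)=\frac{\log|D'|}{\log N}-h(a_j\mid A_j\cup\{f_j\})\ge\frac{\log|D'|}{\log N}-\rho.
\]
Lemma~\ref{lem:gain} gives $F_\tau(R)\ge N^{-\rho}|D'|$. With Theorem~\ref{thm:formula}, this proves~\eqref{eq:goal} in cases (ii) and (iii).

In case (i), let $t'$ be a sequence of new blocks that completes the loading, and put $T'=\{tt'\mid t\in T\}$. A path of $P$ that contains a scan must begin with the misses that complete the loading. Its remainder can be replayed from the type of $T'$, after one extra miss that labels the scratch line by $*$. The only change is that the first hit on a line loaded by $t'$ becomes the reveal of a variable that is constant on $T'$. So $D$ yields a code of the same size for $T'$, which falls under case (ii). The footprint of $T'$ is at most $N+O(1)$. Moreover $L_Q(T')\le L_Q(T)$, because an attack on $T$ can start with $t'$. This proves~\eqref{eq:goal}.
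\end{proof}

\subsection{Rational Numbers and Matroids}
A matroid on a finite set $Y$ is \emph{almost entropic} if its rank function belongs to $\cone_Y$. We use the following result.

\begin{thm}[Yashfe {\cite[Theorem~1, in the matroid form stated after it]{Yas25}}]\label{thm:yashfe}
No algorithm decides whether a given finite matroid is almost entropic.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
(1) If $d_{P,Q}=0$, the ratio is bounded by Theorem~\ref{thm:shape}. Otherwise it is unbounded, and hence in $\Omega(N)$ by Theorem~\ref{thm:dominance}. Then $d_{P,Q}\ge1$.

(2) The value $1$ is attained by $4$-way PLRU and LRU, by Proposition~\ref{prop:plru}. By Proposition~\ref{prop:gadget}, it remains to find a test system of value $k/m$ for all $1\le k\le m$. Take the tests $(\{y_1,\dots,y_{j-1}\},y_j)$ for $1\le j\le m$. The chain rule gives $m\rho\le h(Y)\le h(X)\le k$ for an optimal $h$. For equality, take a $k\times m$ matrix of independent uniform bits. Let the $x_i$ be its rows and the $y_j$ its columns, and divide the entropy vector by $m$.

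(3) Consider a matroid on $Y$ with rank function $\mathrm{rk}$ and rank $k$. A matroid of rank $0$ is almost entropic and is handled by~(2), so let $k\ge1$. Take $k$ new variables as $X$. The tests are all pairs $(A,a)$ with $\mathrm{rk}(A\cup\{a\})=\mathrm{rk}(A)+1$. We claim that $\rho=1$ exactly when the matroid is almost entropic.

If $\mathrm{rk}\in\cone_Y$, extend it by making $X$ a copy of a basis. This vector is feasible and gives every test the value $1$.

Conversely, let $h$ attain $\rho=1$, and let $A\subseteq Y$. Adding the elements of a basis of $A$ one at a time shows that $h(A)\ge\mathrm{rk}(A)$. We can also add $k-\mathrm{rk}(A)$ elements to $A$, each of which increases the rank. Hence
\[
h(A)+k-\mathrm{rk}(A)\le h(Y)\le h(X)\le k.
\]
So $h$ equals $\mathrm{rk}$ on subsets of $Y$, and the matroid is almost entropic.

Now apply Proposition~\ref{prop:gadget} with $K=1$, and then Theorem~\ref{thm:yashfe}.
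\end{proof}

\begin{exa}
The V\'amos matroid violates the Zhang--Yeung inequality~\cite{ZY98} and is therefore not almost entropic~\cite{Mat07}. The corresponding algorithms have leak ratio $O(N^{2-\varepsilon})$ for some $\varepsilon>0$. Shannon's inequalities alone cannot derive this from~\eqref{eq:exponent}: the lower-bound computation in Proposition~\ref{prop:gadget}, applied to the rank function, gives the value $2$.
\end{exa}

\section{Leakage of Standard Algorithms}\label{sec:standard}

Let $\deg P$ be the largest number of scans in a scheme of $P$.

\begin{lem}\label{lem:degree}
If $Q$ never has a pinnable block, then $r_{P,Q}(N)\in\Theta(N^{\deg P})$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:pin}, the schemes of $Q$ have no scans, so $\Lambda_Q(T)=1$ for all $T$. A member of a code is determined by its scanned values, so $\Lambda_P(T)\le N^{\deg P}$. For the lower bound, take a scheme with $\deg P$ scans. Let its scanned variables range independently over disjoint sets of $\Omega(N)$ new blocks, and keep all other variables constant. The resulting set is a code and can be realized within footprint $N$. Theorem~\ref{thm:formula} completes the proof.
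\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plru}]
By Example~\ref{ex:bottom} and Lemma~\ref{lem:degree}, it suffices to compute the degrees.

Consider PLRU with $n=2^k$. Let $u$ be the node at which the first scan of a scheme occurs, and let its miss edge replace line $j$. The miss turns all $k$ pointers above $j$ away from $j$. To return to $u$, the cycle must turn each of them back, which requires an access in each of the $k$ disjoint subtrees that branch off the path to $j$. Every line accessed on the cycle is labeled $*$ at $u$. So $u$ contains at most $n-k-1$ variables, and the scheme has at most that many scans.

Conversely, start from a full cache. Reveal a line $j$ and one line in each of these $k$ subtrees. A \emph{sweep} hits the latter $k$ lines, from the smallest subtree to the largest. After a sweep, all pointers above $j$ lead to $j$. A miss followed by another sweep then returns to the same node. Hence, after any sweep, any remaining variable can be scanned. Alternating sweeps and scans reveals all other $n-k-1$ variables.

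For LIP, a node on a cycle with a miss has a line labeled $*$, so the degree is at most $n-1$. In a full cache, one miss labels the least recently used line by $*$. The miss edge is then a self-loop, and it remains one after hits on other lines. So the other $n-1$ variables can all be scanned.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lru}]
We first recall the upper bound for LRU from~\cite{CKR17}. Until the adversary has accessed $n$ distinct blocks, its repeated accesses all hit. From then on, its own accesses determine the cache content. So at most $n$ answers on each branch depend on the victim, and at most $2^n$ leaves are reached.

Now consider $P$. Call $(t,t')$ a \emph{violation} if, when $t'$ is run after $t$, its last access evicts a block that occurs in $t'$, while some block not occurring in $t'$ stays cached. If there is no violation, $P$ always evicts its least recently used block, and so caches the same blocks as LRU. In that case let $t'$ be empty. Otherwise, choose a violation with $t'$ as short as possible. By minimality, all earlier blocks of $t'$ are still cached just before its last access. So $t'$ has $j\le n$ distinct blocks, and its last access is the first to its block.

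Append distinct new blocks to $t'$ until it has $n+1$ distinct blocks, and use the result as a non-adaptive attack. Consider the first access to one of these blocks. If the current node contains a variable, then renaming the victim's trace can make this access either a reveal or a miss, without changing the earlier edges.

Start from a trace that fills the cache. Each first access removes at most one variable. Repeated accesses occur only before the last access of $t'$. They all hit, because evicting a line labeled $*$ before that point, while a variable is present, would give a shorter violation. So a variable is present at the first access to each of the first $n$ blocks. All $2^n$ patterns of answers to these accesses therefore occur, which proves the lower bound.

If there is a violation, start also from $t$. After $t'$, the cache is full and has $j-1$ lines labeled $*$. It thus contains $n-j+1$ variables. One of them survives the next $n-j$ accesses, so the final access can have either answer. One of the $2^n$ patterns then extends in both ways, and $\sup_TL_P(T)\ge2^n+1$.
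\end{proof}

\section{Related Work}\label{sec:related}

The leak ratio, the cache model, and the finite quotient of pairs of configurations are due to Ca\~nones, K\"opf, and Reineke~\cite{CKR19}, who also posed the question studied here. The measure of access-based leakage comes from their earlier paper~\cite{CKR17}, which builds on the adaptive attacks of~\cite{KB07}. That paper proves constant bounds for LRU and FIFO and a linear lower bound for PLRU. It also computes the leakage of a given finite set of cache states, improving the bounds of CacheAudit~\cite{DKMR15}. The present paper covers all finite-control algorithms and all programs, at the price of constant factors. Adaptive identification of the state of a finite machine is a classical topic in testing~\cite{LY94}.

It is known in real-time analysis that PLRU can keep an unused block forever~\cite{Ber06}, and the quantity $\log n+1$ appears in the study of its predictability~\cite{RGBW07}. Replacement state has also been exploited in practical attacks~\cite{XS20}. Theorem~\ref{thm:dominance} shows that, in our model, indefinite retention is the only source of an unbounded difference in leakage.

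The passage between counting and entropy in Section~\ref{sec:entropy} uses standard ideas, notably those of Chan and Yeung~\cite{CY02}. The entropic cone plays a similar role in database theory, where it governs the size of query results~\cite{GT17} and is tied to query containment under bag semantics~\cite{AKNS20}. Our undecidability result is a reduction from Yashfe's theorem~\cite{Yas25}. Kupavskii and Terekhov~\cite{KT26} use almost entropic matroids and the same theorem in extremal set theory.

\section{Conclusions}\label{sec:conclusion}

Against adaptive shared-memory adversaries, deterministic finite-control cache algorithms are ordered by the blocks that they allow to be pinned. This order is decidable, and every departure from it costs a factor at least linear in the footprint. The exact exponent is an optimum over the almost entropic cone. It is an explicit integer for the standard comparisons treated here, while in general it is undecidable whether it equals a given number.

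\end{document}
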